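# All Persistent Laplacian Eigenvalues in Near-Cubic Time, and All Spectral Gaps in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent Laplacians describe the geometry and topology of a filtration through one spectrum for each pair of scales. A filtration with $N$ simplices can have on the order of $N^2$ such spectra, and even rank-one updating takes $\tilde O(N^4)$ operations to compute them. We prove that $\tilde O(N^3)$ arithmetic operations suffice, which matches the worst-case size of the output. The spectral gaps of all the persistent Laplacians take only $\tilde O(N^\omega)$ operations, the cost of a single dense eigenvalue problem. So do the complete spectra along any monotone sequence of one-simplex insertions. The error is certified, the dependence on the accuracy is polylogarithmic, and no separation of eigenvalues is assumed. We also bound the bit complexity. The main idea is that $s$ consecutive eigenvalues, over an $s\times s$ block of scales, are governed by a matrix of size nearly $s$, however large the complex is.

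## 1 Introduction

Topological data analysis studies a data set through a growing family of simplicial complexes. Persistent homology records when holes appear and disappear in this family. The persistent Laplacian [2, 3] refines that record. For each pair of scales, its kernel gives the persistent Betti number, and its positive eigenvalues carry geometric information that homology misses.

These eigenvalues are used in several ways. Full spectra supply features for learning tasks [4]. The smallest positive eigenvalue, the spectral gap, is the most common single summary [5, 6]. Curves of eigenvalues along a filtration track changes of shape [2].

Anh, Dik and Anh [1] studied how an individual eigenvalue responds to the insertion of one simplex $\sigma$, aiming at fast and certified updates of spectral features. They proposed the bound $2\|\partial\sigma\|_2$ on the shift. That bound cannot hold in every dimension, since filling the boundary of a $4$-simplex creates the eigenvalue $5>2\sqrt5$. In any case, bounds on single steps accumulate along a filtration, so certified features require the eigenvalues themselves.

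Computing them is a recognized obstacle [5]. Mémoli, Wan and Wang [3] construct one persistent Laplacian in cubic time as a Schur complement. Kirchner and Vittorietti [5] describe the differences between neighboring operators and remove redundant work. Classical rank-one updating [7, 8] costs $\tilde O(N^2)$ per pair of scales. For the online problem of maintaining a characteristic polynomial, subquadratic entry updates were recently obtained for generic matrices [9]. By contrast, all persistent Betti numbers together cost only $O(N^\omega)$ field operations [10], because a barcode encodes them. No standard barcode is available for the positive spectrum [5].

This leads to our question: *can the eigenvalues of all persistent Laplacians be computed as cheaply as the persistent Betti numbers, apart from the time needed to write them down?*

We show that they meet the same matrix multiplication bound. For every $w$, the $w$ smallest positive eigenvalues of all persistent Laplacians of a given degree can be computed in
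$$
\tilde O\bigl(N^\omega+N^2w\bigr)
$$
arithmetic operations. The paper makes three contributions.

1. **All spectra.** Taking $w=N$ gives $\tilde O(N^3)$. This bound does not need fast matrix multiplication.
2. **Matrix multiplication time.** All spectral gaps cost $\tilde O(N^\omega)$ in total, and so do all spectra along a monotone sequence of insertions.
3. **Finite precision.** Ill-conditioning of the boundary matrix affects only a first stage of $O(N^\omega)$ operations. The rest runs at polylogarithmic precision.

Several ingredients are classical. The array of plane rotations is that of Gentleman and Kung [11], and its recursive evaluation follows Schönhage [12]. Moment matching on Krylov spaces is block Gauss quadrature [13]. Grouping distant eigenvalues on a logarithmic scale appears in Wilson's renormalization method [14] and in multipole eigensolvers [8]. Shrinking an instance while subdividing a known sequence of updates is a standard offline technique [15]. What is new, to our knowledge, is a compression that preserves a window of indexed eigenvalues under a whole family of updates, used in a recursion on both scales and the eigenvalue index at once.

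Section 2 sets up the problem. Section 3 states and proves the theorem and gives worked examples. Section 4 concludes.

## 2 Problem Setup

We first recall the operators, then arrange them in a grid indexed by one-simplex insertions.

### 2.1 Complexes and filtrations

**Definition 2.1 (Filtration).** A filtration is an increasing family $\{K(r)\}_{r\ge0}$ of subcomplexes of a finite simplicial complex.

Fix a degree $k\ge0$. We assume that there are at most $n$ simplices in each of the dimensions $k-1$ and $k$, and at most $m$ in dimension $k+1$, where $m\ge n$. One may always take $m=n=N$. The simplices of each dimension are ordered by their time of appearance, with ties broken arbitrarily.

### 2.2 Chains and the persistent Laplacian

Let $C_k(K)$ be the real chain group, with the oriented simplices as an orthonormal basis. Let $\partial_k$ be the boundary map.

**Definition 2.2 (Persistent Laplacian [2, 3]).** For $r\le r'$, let $\partial^{r,r'}$ be the restriction of $\partial_{k+1}$ to those chains of $K(r')$ whose boundary lies in $K(r)$. The persistent Laplacian on $C_k(K(r))$ is
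$$
\Delta_k^{r,r'}=\partial^{r,r'}(\partial^{r,r'})^*+\partial_k^*\partial_k .
$$

The two summands are called the up part and the down part. The nullity of $\Delta_k^{r,r'}$ is the persistent Betti number [3, Theorem 2.7]. Since $\partial_k\partial_{k+1}=0$, the two parts have orthogonal ranges. The positive spectrum of $\Delta_k^{r,r'}$ is therefore the union of theirs. The down part has the same positive spectrum as $\partial_k\partial_k^*$, which is an up part in degree $k-1$. It thus suffices to treat up parts.

### 2.3 Simplex insertions and the rank-one grid

Let $B$ be the matrix of $\partial_{k+1}$, padded with zeros to size $n\times m$. For $0\le a\le n$ and $0\le b\le m$, put
$$
V^{a,b}=\{x\in\mathbb R^m:\ x_j=0\text{ for }j>b,\ \ (Bx)_i=0\text{ for }i>a\}.
$$
Let $P^{a,b}$ be the orthogonal projection onto $V^{a,b}$, and set
$$
M^{a,b}=BP^{a,b}B^{T}.
$$
If $K(r)$ has $a$ simplices of dimension $k$ and $K(r')$ has $b$ of dimension $k+1$, then $M^{a,b}$ is the up part of $\Delta_k^{r,r'}$, padded with zeros.

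Increasing $a$ or $b$ by one enlarges $V^{a,b}$ by at most one dimension. Hence $\rho(a,b)=\operatorname{rank}M^{a,b}$ changes by at most one at each step.

**Definition 2.3 (Regular pair).** The pair $(a,b)$ is *$\kappa$-regular* if every nonzero singular value of the corner $B[{>}a,{\le}b]$ is at least $1/\kappa$.

This is a measure of conditioning, and it excludes no filtration.

- Every pair is $m^n$-regular. A corner has at most $n$ nonzero singular values, each at most $m$, and the product of their squares is a positive integer.
- If $B$ is totally unimodular, every pair is $n$-regular, because the inverse of a maximal nonsingular submatrix of the corner has entries $0,\pm1$. This covers $k=0$ and complexes embedded in $\mathbb R^{k+1}$ [16].
- For an ordinary Laplacian ($r=r'$), the corner is zero and any $\kappa$ will do.

### 2.4 Restated objective

Write $\mu_1(A)\ge\mu_2(A)\ge\cdots$ for the eigenvalues of a Hermitian matrix $A$. Given a set $Q$ of triples $(a,b,j)$ and $0<\varepsilon<1/2$, we want $\mu_j(M^{a,b})$ to within $\varepsilon$ for every triple in $Q$.

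Throughout, $\omega\le3$ is any constant larger than the exponent of matrix multiplication. One may take $\omega=2.372$ [17], or any $\omega>9/4$ by the recent preprint [18]. The symbol $\tilde O$ hides a fixed power of $\log(m/\varepsilon)$. Arithmetic operations include comparisons, rounding and square roots. Matrix norms are operator norms.

We use one numerical result from the literature.

**Fact 2.4 (Shah [19], building on [20]).** Given a Hermitian $d\times d$ matrix $A$ with $\|A\|\le1$, and $0<\zeta<1/2$, a randomized algorithm uses $d^\omega\operatorname{polylog}(d/\zeta)$ bit operations and, with probability at least $1/2$, returns $U$ and a real diagonal $D$ such that $\|U^*U-I\|\le\zeta$ and $\|A-UDU^*\|\le\zeta$.

We run this algorithm with accuracy $\zeta/d$, check both inequalities in the Frobenius norm by exact multiplication, and repeat on failure. The output is then always correct, and the time bound holds in expectation. The unitary polar factor of $U$ is within $\zeta$ of $U$. We may therefore reason with an exactly unitary matrix that is known to accuracy $O(\zeta)$.

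| Symbol | Meaning |
|---|---|
| $B$ | $n\times m$ boundary matrix |
| $M^{a,b}$, $\rho(a,b)$ | up part of the persistent Laplacian, and its rank |
| $\mu_j(A)$ | $j$-th largest eigenvalue |
| $n_+(A)$ | number of positive eigenvalues |
| $A\preceq A'$ | $A'-A$ is positive semidefinite |
| $\kappa$, $\varepsilon$ | conditioning bound and target accuracy |
| $Q$ | set of requested triples $(a,b,j)$ |

## 3 Quantitative bound for the cost of the spectrum

### 3.1 Main theorem

For $s$ a power of two, a *dyadic cube of side $s$* is a product of three intervals of the form $[is,(i+1)s)$ in the coordinates $(a,b,j-1)$. Let $\nu_s(Q)$ be the number of such cubes that meet $Q$.

**Theorem 3.1 (Cost of a set of eigenvalues).** Let $B$ be a real $n\times m$ matrix with $n\le m$ and entries in $[-1,1]$, available to any requested precision. Let $\kappa\ge2$, and suppose that every pair $(a,b)$ occurring in $Q$ is $\kappa$-regular. Given $B,\kappa,\varepsilon$ and $Q$, a Las Vegas algorithm returns $\mu_j(M^{a,b})$ to within $\varepsilon$ for all $(a,b,j)\in Q$. It has two stages.

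1. The first does not depend on $Q$. It performs $O(mn^{\omega-1})$ arithmetic operations on numbers of $O(\log(m\kappa/\varepsilon))$ bits.
2. The second performs, in expectation,
$$
\tilde O\Bigl(\sum_{s=1,2,4,\dots\le 2n}\nu_s(Q)\,s^\omega\Bigr)
$$
bit operations.

If all pairs are $\kappa$-regular, the first stage also returns every rank $\rho(a,b)$ exactly.

Each cube that meets $Q$ is thus charged for one dense eigenvalue problem of its own side length. Counting cubes gives the bounds announced in the introduction.

**Corollary 3.2 (Persistent Laplacians).** For every filtration, the following can be computed to accuracy $\varepsilon$ in the stated expected number of arithmetic operations.

| | Output | Cost | Case $m=n=N$ |
|---|---|---|---|
| (i) | the full spectra of all $\Delta_k^{r,r'}$ | $\tilde O(mn^2)$ | $\tilde O(N^3)$ |
| (ii) | the nullity and the $w$ smallest positive eigenvalues of all $\Delta_k^{r,r'}$ | $\tilde O(mn^{\omega-1}+mnw)$ | $\tilde O(N^\omega+N^2w)$ |
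| (iii) | the full spectra along any path on which $r$ and $r'$ are nondecreasing | $\tilde O(mn^{\omega-1})$ | $\tilde O(N^\omega)$ |

The same bounds hold for bit operations after adding $\tilde O(mn^{\omega-1}\log\kappa)$. Here $\kappa\le m^n$ is any given bound for which all pairs are $\kappa$-regular, both for $\partial_{k+1}$ and for $\partial_k$. For the ordinary Laplacians $\Delta_k^{r,r}$, the bound in (iii) holds for bit operations with no added term.

### 3.2 Theoretical guarantees

The proof uses four lemmas. The first three replace the matrices $M^{a,b}$ by a family generated by plane rotations. The fourth compresses that family.

By padding $B$ with zeros, we assume that $n$ is a power of two, that $m$ is a multiple of $n$, and that all requested pairs have $a<n$ and $b<m$. This changes $n$ and $m$ by constant factors, and it preserves regularity and the requested eigenvalues. Note that $\|B\|\le m$.

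Let $0<\eta\le1/(2m)$. Given any rotations $R_{a,b}\in SO(2)$, for $1\le a\le n$ and $1\le b\le m$, define vectors in $\mathbb R^n$ by
$$
p_{a,0}=\eta e_a,\qquad q_{n,b}=Be_b,\qquad [\,p_{a,b}\ \ q_{a-1,b}\,]=[\,p_{a,b-1}\ \ q_{a,b}\,]\,R_{a,b}. \tag{1}
$$
The *residual* of the rotations is $\max_{a,b}|q_{a-1,b}(a)|$, where $v(a)$ denotes the $a$-th coordinate of $v$. Put
$$
A^{a,b}=\sum_{i\le a}p_{i,b}p_{i,b}^T+\sum_{j\le b}q_{0,j}q_{0,j}^T .
$$

**Lemma 3.3 (Rotation grid).** For any rotations,
$$
A^{a,b}-A^{a-1,b}=p_{a,b}p_{a,b}^T,\qquad A^{a,b}-A^{a,b-1}=q_{a,b}q_{a,b}^T. \tag{2}
$$
If the residual is at most $\eta^3$, then $\|A^{0,b}\|\le m^2\eta^6$ for all $b$, and
$$
\|A^{a,b}-M^{a,b}\|=O(m^6\kappa^2\eta)
$$
for every $\kappa$-regular pair.

The lemma confines the ill-conditioning to the choice of the rotations. Once they are chosen, every update vector arises from the columns of $[\eta I\ \ B]$ by orthogonal transformations.

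*Proof.* The first identity in (2) is the definition. By (1),
$$
p_{i,b}p_{i,b}^T-p_{i,b-1}p_{i,b-1}^T=q_{i,b}q_{i,b}^T-q_{i-1,b}q_{i-1,b}^T,
$$
and summing over $i\le a$ gives the second.

Fix $(a,b)$, and write $A=A^{a,b}$ and $L=A^{n,b}$. Split the coordinates into the first $a$ and the last $n-a$. Put $B_1=B[{\le}a,{\le}b]$ and $B_2=B[{>}a,{\le}b]$. By (2),
$$
L=\eta^2I+\begin{bmatrix}B_1\\B_2\end{bmatrix}\begin{bmatrix}B_1\\B_2\end{bmatrix}^T,\qquad 0\preceq A\preceq L,\qquad\|L\|\le2m^2 .
$$
For $i>a$, again by (2),
$$
e_i^TAe_i\le e_i^TA^{i-1,b}e_i=\sum_{j\le b}q_{i-1,j}(i)^2\le m\eta^6 .
$$
Taking the trace gives $\|A_{22}\|\le m^2\eta^6$. For $a=0$ this is the bound on $A^{0,b}$. Positivity of $A$ also gives $\|A_{12}\|\le2m^2\eta^3$.

The matrix $L-A=\sum_{i>a}p_{i,b}p_{i,b}^T$ has rank at most $n-a$. Its lower block satisfies $L_{22}-A_{22}\succeq\frac12\eta^2I$, so that block already has rank $n-a$. Its Schur complement therefore vanishes:
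$$
A_{11}=L_{11}-(L_{12}-A_{12})(L_{22}-A_{22})^{-1}(L_{21}-A_{21}).
$$
Compare this with $S=L_{11}-L_{12}L_{22}^{-1}L_{21}$. Both inverses have norm at most $2\eta^{-2}$, and they differ by at most $2m^2\eta^2$. Hence $\|A_{11}-S\|=O(m^6\eta)$.

Finally,
$$
S=\eta^2I+B_1\bigl[\eta^2(B_2^TB_2+\eta^2I)^{-1}\bigr]B_1^T .
$$
By regularity, the bracket is within $\eta^2\kappa^2$ of the orthogonal projection $\Pi$ onto $\ker B_2$. The upper left block of $M^{a,b}$ is $B_1\Pi B_1^T$, and its other blocks are zero. Adding the errors proves the claim. ∎

Draw $a$ horizontally and $b$ vertically. By (2), the horizontal edge ending at $(a,b)$ carries the vector $p_{a,b}$, and the vertical edge ending there carries $q_{a,b}$.

Consider a dyadic square $\square=[a_0,a_0+s]\times[b_0,b_0+s]$ with $s\le n$. Put $A_\square=A^{a_0,b_0}$. Let $Z_\square$ be the $n\times2s$ matrix of the vectors on its bottom and right sides.

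**Lemma 3.4 (Passing to a subsquare).** The vectors on the top and left sides of $\square$ are the columns of $Z_\square G_\square$, where $G_\square$ is an orthogonal matrix depending only on the rotations inside $\square$. For each of the four children $\square'$ of $\square$, there is a matrix $[H\ J]$ with orthonormal columns such that
$$
A_{\square'}=A_\square+Z_\square HH^TZ_\square^T,\qquad Z_{\square'}=Z_\square J. \tag{3}
$$
Order the children southeast, southwest, northeast, northwest. Then $H$ and $J$ are obtained from the matrices $G$ of the earlier children by $O(1)$ products of size $2s$. In the same way, $G_\square$ is obtained from those of all four children.

A square contains $s^2$ Laplacians, but the lemma shows that all their differences are generated by just $2s$ vectors.

*Proof.* Consider a monotone path from the lower left corner of $\square$ to its upper right corner. It has one horizontal edge for each $a$ and one vertical edge for each $b$. Use these labels for its $2s$ vectors.

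Moving the path across the cell $(a,b)$, from the bottom and right edges to the left and top edges, multiplies the two columns with these labels by $R_{a,b}$. Every monotone path is reached by such moves from the path along the bottom and right sides of $\square$. Its vectors are therefore the columns of $Z_\square O$, where $O$ is the product of the rotations crossed. Cells in different rows and different columns give commuting factors, so $O$ does not depend on the order of the moves. Crossing all cells defines $G_\square$, and crossing them child by child expresses it as a product of four factors.

The bottom and right sides of each child lie on a monotone path obtained by crossing only earlier children. For the southeast child, cross nothing. For the southwest and northeast children, cross the southeast one. For the northwest child, cross the other three.

Let $O$ belong to this path. Let $J$ consist of the columns of $O$ for the bottom and right sides of the child. Let $H$ consist of the columns for the edges that precede them on the path. Summing (2) along those preceding edges gives (3). ∎

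**Lemma 3.5 (Finding the rotations).** Rotations with residual at most $\eta^3$ can be chosen in $O(mn^{\omega-1})$ arithmetic operations on numbers of $O(\log(1/\eta))$ bits. The computation also yields, to accuracy $\eta^3$, all the matrices $H$ and $J$, the matrices $Z_\square$ for squares of side $n$, and all the numbers $p_{a,b}(a)$.

Applying (1) directly would cost $mn^2$ operations. The saving comes from the fact that the rotations in a square can be chosen from only $s$ rows of $Z_\square$.

*Proof.* Work in fixed point with $\beta$ fractional bits. Matrix products are formed exactly and then rounded.

The recursive procedure receives the rows $a_0+1,\dots,a_0+s$ of $Z_\square$. It chooses the rotations inside $\square$ and returns $G_\square$. For $s>1$, it visits the children in the order of Lemma 3.4. For each child it forms $H$ and $J$, computes the required rows of $Z_\square J$, and recurses. It then forms $G_\square$.

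For $s=1$, it receives an approximation $(x,y)$ to $(p_{a,b-1}(a),q_{a,b}(a))$. We *define*
$$
R_{a,b}=\frac1{\sqrt{x^2+y^2}}\begin{bmatrix}x&-y\\y&x\end{bmatrix},
$$
with $R_{a,b}=I$ if $x=y=0$. This is an exact rotation, and the procedure returns it to $\beta$ bits. Since $(x,y)R_{a,b}=(\sqrt{x^2+y^2},0)$, the residual in this cell is at most the error in $(x,y)$. The number $\sqrt{x^2+y^2}$ approximates $p_{a,b}(a)$ within the same error.

The $m/n$ squares of side $n$ are processed from bottom to top. The product $Z_\square G_\square$ supplies the bottom vectors of the next square. The cost of a square satisfies $T(s)=4T(s/2)+O(s^\omega)$. Since $\omega>2$, the total is $O((m/n)\,n^\omega)$.

We measure all errors against the exact quantities that (1) defines from the rotations already chosen. Each $G_\square$ is a product of four orthogonal factors. Its error therefore satisfies $e(s)\le5e(s/2)+O(s2^{-\beta})$ as long as the errors are small. Thus every $G$, $H$ and $J$ has error $m^{O(1)}2^{-\beta}$.

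Each computed block of rows arises through at most $m/n+\log_2n$ successive multiplications by these approximate contractions. The exact intermediate matrices have norm at most $2m$, by (2). Their errors are therefore also $m^{O(1)}2^{-\beta}$. Since $\eta\le1/(2m)$, some $\beta=O(\log(1/\eta))$ makes all errors at most $\eta^3$. ∎

We now turn to compression. Let $A$ be a Hermitian $d\times d$ matrix, let $Z\in\mathbb C^{d\times t}$, and let $W\subseteq\{1,\dots,d\}$ be an interval. A *$\delta$-model of $(A,Z)$ on $W$* is a triple $(\hat A,\hat Z,o)$ with the following properties. The matrix $\hat A$ is Hermitian of some size $\hat d$, the matrix $\hat Z$ is $\hat d\times t$, the integer $o$ satisfies $W-o\subseteq\{1,\dots,\hat d\}$, and
$$
\bigl|\mu_j(A+ZCZ^*)-\mu_{j-o}(\hat A+\hat ZC\hat Z^*)\bigr|\le\delta\qquad\text{for all }j\in W\text{ and all }0\preceq C\preceq I .
$$
Models compose, with errors and offsets adding. A unitary change of basis gives a $0$-model. By Weyl's inequality, changing $A$ and $Z$ by at most $\zeta\le1$ in norm gives a model with error at most $2\zeta(1+\|Z\|)$.

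**Lemma 3.6 (Compression of a spectral window).** Suppose that $|W|\le t$, that $\|A\|,\|Z\|^2\le\Lambda$ with $\Lambda\ge2$, and that $0<\delta<1/2$. Then $(A,Z)$ has a $\delta$-model on $W$ of size
$$
\hat d=O\bigl(t\log^2(\Lambda/\delta)\bigr),
$$
with $\|\hat A\|\le\|A\|+\delta$ and $\|\hat Z\|\le\|Z\|+\delta$. It can be computed in an expected $(d+t)^\omega\operatorname{polylog}((d+t)\Lambda/\delta)$ bit operations.

This is the central step. The size of the model does not depend on $d$, and one model serves every $C$. Eigenvalues keep their indices up to a known offset, so clusters and multiplicities cause no difficulty.

*Proof.* Put $\gamma=\delta/4$. We incur an error of at most $\gamma$ four times: in diagonalizing, in separating, in compressing and in rounding.

*Step 1: diagonalize and separate.* By Fact 2.4, at the price of an error $\gamma$, we may assume that $A=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$ with $\alpha_1\ge\dots\ge\alpha_d$. Set $\alpha_i=+\infty$ for $i<1$. Write $W=[j_1,j_2]$, and let
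$$
\mathcal I=\{x\in\mathbb R:\ \alpha_{j_2}\le x\le\alpha_{j_1-t}\}.
$$
Call an index $i\in\{1,\dots,d\}$ *upper* if $i<j_1-t$, *lower* if $i>j_2$, and *central* otherwise. There are at most $2t$ central indices. Let $u$ be the number of upper indices.

Add $\gamma$ to each upper $\alpha_i$, and subtract $\gamma$ from each lower one. This costs a second error $\gamma$. Now $\|A\|,\|Z\|^2\le2\Lambda$, and every noncentral $\alpha_i$ is at distance at least $\gamma$ from $\mathcal I$.

If $E\succeq0$ has rank at most $t$, interlacing gives $\alpha_j\le\mu_j(A+E)\le\alpha_{j-t}$. Hence
$$
\mu_j(A+E)\in\mathcal I\qquad(j\in W). \tag{4}
$$

*Step 2: compress the noncentral part.* On each side of $\mathcal I$, group the eigenvalues according to the range $[2^\ell\gamma,2^{\ell+1}\gamma)$, $\ell\ge0$, that contains their distance from $\mathcal I$. There are $O(\log(\Lambda/\delta))$ groups.

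Fix one group. Let $D$ be its diagonal block of $A$, and let $Y$ be the corresponding rows of $Z$. The spectrum of $D$ lies in an interval with some center $c$ and radius $\theta=2^{\ell-1}\gamma$, and $|x-c|\ge3\theta$ for all $x\in\mathcal I$. Put $X=(D-cI)/\theta$, so that $\|X\|\le1$.

Let $h\in\mathbb N$ and $\zeta>0$ be parameters, chosen below. If the group has at most $th$ members, leave it unchanged. Otherwise form
$$
T=[\,Y\ \ XY\ \cdots\ X^{h-1}Y\,].
$$
Use Fact 2.4 to diagonalize $TT^*$ by a unitary matrix, with error at most $\zeta^2/2$. Let $U$ consist of the columns that belong to the $th$ largest diagonal entries. Since $TT^*$ has rank at most $th$, the remaining diagonal entries have absolute value at most $\zeta^2/2$. It follows that $\|(I-UU^*)T\|\le\zeta$.

Replace $(D,Y)$ by $(\hat D,\hat Y)=(U^*DU,U^*Y)$, and put $\hat X=U^*XU$. The spectrum of $\hat D$ stays in the interval of the group. For $1\le i<h$,
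$$
X^iY-U\hat X^i\hat Y=(I-UU^*)X^iY+UU^*X\bigl(X^{i-1}Y-U\hat X^{i-1}\hat Y\bigr).
$$
By induction, the left side has norm at most $(i+1)\zeta$ for $0\le i<h$. Multiplying by $Y^*$ gives
$$
\|Y^*X^iY-\hat Y^*\hat X^i\hat Y\|\le h\zeta\|Y\|\qquad(0\le i<h).
$$
For $x\in\mathcal I$ we have
$$
(D-x)^{-1}=-\sum_{i\ge0}\frac{\theta^i}{(x-c)^{i+1}}X^i,
$$
and the same expansion holds for $\hat D$ and $\hat X$. The $i$-th coefficient has absolute value at most $3^{-i-1}/\theta$, and $2\theta\ge\gamma$. Therefore
$$
\bigl\|Y^*(D-x)^{-1}Y-\hat Y^*(\hat D-x)^{-1}\hat Y\bigr\|\le\frac{h\zeta\|Y\|+2\cdot3^{-h}\|Y\|^2}{\gamma}.
$$

Let $\Gamma(x)$ be the sum of $Y^*(D-x)^{-1}Y$ over all groups, and define $\hat\Gamma(x)$ likewise. Put $\xi=\gamma/(4\Lambda)$. We can choose $h=O(\log(\Lambda/\delta))$ and $\zeta=(\delta/\Lambda)^{O(1)}$ so that
$$
\|\Gamma(x)-\hat\Gamma(x)\|\le\xi\qquad(x\in\mathcal I). \tag{5}
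$$

Assemble $(\hat A,\hat Z)$ from the unchanged central part $(A_0,Z_0)$ and the compressed groups. Let $o$ be the number of dimensions removed from the upper groups. The size is $O(t\log^2(\Lambda/\delta))$, and compression increases neither norm. For every central index $i$ we have $\mu_{i-o}(\hat A)=\alpha_i$. So, as in (4),
$$
\mu_{j-o}(\hat A+\hat ZC\hat Z^*)\in\mathcal I\qquad(j\in W,\ C\succeq0). \tag{6}
$$

*Step 3: compare eigenvalues by inertia.* Fix $0\preceq C\preceq I$, and put $F=C^{1/2}$. For $x\in\mathcal I$ and $y>0$, consider
$$
\begin{bmatrix}A-x&ZF\\FZ^*&-yI\end{bmatrix}.
$$
Inertia is additive under Schur complementation. We count the positive eigenvalues of this matrix in two ways: by eliminating the block $-yI$, and by eliminating the noncentral coordinates. This gives
$$
n_+\bigl(A+y^{-1}ZCZ^*-x\bigr)=u+n_+\begin{bmatrix}A_0-x&Z_0F\\FZ_0^*&-yI-F\Gamma(x)F\end{bmatrix}.
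$$
The same identity holds for $(\hat A,\hat Z)$, with $u-o$ in place of $u$ and $\hat\Gamma$ in place of $\Gamma$. By (5) and $\|F\|\le1$,
$$
-(1+\xi)I-F\Gamma F\ \preceq\ -I-F\hat\Gamma F\ \preceq\ -(1-\xi)I-F\Gamma F .
$$
Since $n_+$ is monotone, for every $x\in\mathcal I$ we obtain
$$
n_+\Bigl(A+\frac{ZCZ^*}{1+\xi}-x\Bigr)\ \le\ o+n_+\bigl(\hat A+\hat ZC\hat Z^*-x\bigr)\ \le\ n_+\Bigl(A+\frac{ZCZ^*}{1-\xi}-x\Bigr). \tag{7}
$$

Fix $j\in W$, and write
$$
\mu^-=\mu_j\Bigl(A+\frac{ZCZ^*}{1+\xi}\Bigr),\qquad \hat\mu=\mu_{j-o}(\hat A+\hat ZC\hat Z^*),\qquad \mu^+=\mu_j\Bigl(A+\frac{ZCZ^*}{1-\xi}\Bigr).
$$
All three lie in $\mathcal I$, by (4) and (6). If $\hat\mu<\mu^-$, then at $x=\hat\mu$ the left member of (7) is at least $j$ and the middle member is at most $j-1$, a contradiction. If $\hat\mu>\mu^+$, then at $x=\mu^+$ the middle member is at least $j$ and the right member is at most $j-1$, again a contradiction. Hence $\mu^-\le\hat\mu\le\mu^+$.

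By Weyl's inequality, both $\mu^-$ and $\mu^+$ are within $2\xi\|Z\|^2\le\gamma$ of $\mu_j(A+ZCZ^*)$. So compression costs a third error $\gamma$.

*Step 4: cost.* We compute $\hat A$ and $\hat Z$ from sufficiently accurate approximations of the matrices $U$ and round them, which costs the fourth error $\gamma$. Each group needs one diagonalization and $O(h)$ matrix products of size at most $d+t$. All required accuracies are inverse polynomial in $(d+t)\Lambda/\delta$. The time bound follows from Fact 2.4. ∎

**Completion of the proof of Theorem 3.1.**

*First stage.* Let $\eta$ be a power of two of order $c\,\varepsilon\,m^{-6}\kappa^{-4}$, where $c>0$ is a small absolute constant, and apply Lemma 3.5. By Lemma 3.3, $\|A^{a,b}-M^{a,b}\|\le\varepsilon/2$ for every requested pair. It remains to find $\mu_j(A^{a,b})$ to within $\varepsilon/2$.

*Second stage.* Let $\delta$ be a sufficiently small constant multiple of $\varepsilon/\log(2n)$. A dyadic cube of side $s$ determines a square $\square$ and a window $W$ of $s$ indices. For every cube that meets $Q$, working from side $n$ down to side $1$, we compute a model of $(A_\square,Z_\square)$ on $W$ of size $\tilde O(s)$.

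For a cube of side $n$, take $(0,Z_\square,0)$, rounded to $O(\log(m/\varepsilon))$ bits. Its error is at most $\delta$, because $\|A^{0,b}\|\le m^2\eta^6$.

Suppose that $(\hat A,\hat Z,o)$ is a model for a cube of side $s$. Consider a child cube with square $\square'$ and window $W'\subset W$. By (3), for $0\preceq C'\preceq I$,
$$
A_{\square'}+Z_{\square'}C'Z_{\square'}^T=A_\square+Z_\square\bigl(HH^T+JC'J^T\bigr)Z_\square^T .
$$
Since $[H\ J]$ has orthonormal columns, $0\preceq HH^T+JC'J^T\preceq I$. Therefore
$$
\bigl(\hat A+\hat ZHH^T\hat Z^*,\ \hat ZJ,\ o\bigr)
$$
is a model for the child, with no increase in error.

We form this model from the first $O(\log(m/\varepsilon))$ bits of $H$ and $J$, which adds at most $\delta$ to the error. We then compress it by Lemma 3.6, with $t=s$ and the window $W'-o$, which adds another $\delta$. At each level, $\|\hat Z\|$ grows by $O(\delta)$ and $\|\hat A\|$ by $O(m^2)$. Hence $\Lambda=O(m^2\log 2n)$ is valid throughout. The new model has size $\tilde O(s)$ and costs an expected $\tilde O(s^\omega)$ bit operations.

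A cube of side $1$ is a single triple $(a,b,j)$, and $A_\square=A^{a,b}$. We take $C=0$ and compute $\mu_{j-o}(\hat A)$ to within $\delta$ by Fact 2.4. The total error is $O(\delta\log2n)\le\varepsilon/2$. The cubes that meet $Q$ are listed by sorting, in time $\tilde O(|Q|)=\tilde O(\nu_1(Q))$. Summing over the cubes gives the stated cost.

*Ranks.* Suppose that all pairs are $\kappa$-regular, and put $\pi=e_a^TM^{a,b}e_a$. The range of $M^{a,b}$ is $BV^{a,b}$. The range of $M^{a-1,b}$ is the subspace of it on which the $a$-th coordinate vanishes. Thus $\rho(a,b)-\rho(a-1,b)$ equals $1$ if $\pi>0$, and $0$ otherwise.

If $\pi>0$, then $e_a$ lies in the range of $B[{\ge}a,{\le}b]$. By regularity of $(a-1,b)$, it has a preimage $x$ with $\|x\|\le\kappa$. Extended by zeros, $x$ lies in $V^{a,b}$, so
$$
\pi\ge\frac{(Bx)_a^2}{\|x\|^2}\ge\kappa^{-2}.
$$
By Lemma 3.3 and the diagonal bound in its proof, $p_{a,b}(a)^2$ is within $O(m^6\kappa^2\eta)$ of $\pi$. For small $c$, its computed value is therefore within $\kappa^{-2}/4$ of $\pi$, and this decides whether $\pi>0$. Since $\rho(0,b)=0$, summing over $a$ gives all the ranks. ∎

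**Proof of Corollary 3.2.** For the arithmetic counts take $\kappa=m^n$. For the bit counts use the given $\kappa$, and use $\kappa=2$ for ordinary Laplacians. We first count cubes for the up parts.

For (i), $\nu_s=O(mn^2/s^3)$. Since $\omega\le3$, the sum in Theorem 3.1 is $\tilde O(mn^2)$.

For (ii), obtain the ranks from the first stage, and let $Q$ consist of the triples with $\rho(a,b)-w<j\le\rho(a,b)$. On a square of side $s$, the rank varies by at most $2s$. Hence
$$
\nu_s=O\Bigl(\frac{mn}{s^2}\Bigl(1+\frac ws\Bigr)\Bigr),
$$
and the sum is $\tilde O(mn^{\omega-1}+mnw)$.

For (iii), a monotone path meets $O(m/s)$ squares of side $s$. So $\nu_s=O(mn/s^2)$, and the sum is $O(mn^{\omega-1})$.

All the down parts are covered by case (iii) for the matrix of $\partial_k$, at cost $\tilde O(n^\omega)$. In (i) and (iii), merge the up and down lists and keep the $a$ largest entries. In (ii), merge the positive entries and keep the $w$ smallest. The nullity is $a$ minus the two ranks. Sorting does not increase the largest error. ∎

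### 3.3 Sample computation

Two small examples illustrate the two stages.

Take $k=0$, the vertices $1,2,3$, and the edges $13,23,12$ in that order. Let $\eta\to0$. The first edge gives $p_{3,1}=e_3-e_1$. For the second edge, a rotation by $\pi/4$ gives
$$
p_{3,2}=\frac{2e_3-e_1-e_2}{\sqrt2},\qquad q_{2,2}=\frac{e_1-e_2}{\sqrt2}.
$$
The third edge has no third coordinate, so $q_{2,3}=e_2-e_1$. By (2), the positive spectra are as follows.

| | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|
| $a=2$ | none | $1$ | $3$ |
| $a=3$ | $2$ | $3,\ 1$ | $3,\ 3$ |

The values for $a=2$ are twice the effective conductances $1/2$ and $3/2$ between vertices $1$ and $2$, as the Schur complement formula of [3] predicts.

For the compression step, let $A=\operatorname{diag}(10,9,8,7,6,1,0)$ and let $Z$ be the all-ones vector. The smallest eigenvalue of $A+ZZ^T$ is $0.3183$ to four decimals. The central eigenvalues of $A$ are $1$ and $0$, and we treat the other five as one group. With $h=1$, the group becomes the single eigenvalue $8$ with coupling $\sqrt5$, and the model gives $0.3203$. With $h=2$, it becomes $8\pm\sqrt2$ with couplings $\sqrt{5/2}$, and the model gives $0.3184$.

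### 3.4 Discussion

**Optimality.** The bound $\tilde O(N^3)$ is optimal, up to logarithmic factors, for listing all the spectra. For example, take a path graph whose vertices enter first, in order, followed by its edges, in order. Then $\rho(a,b)=\min(a-1,b)$ for $a\ge1$, so the list has $\Theta(N^3)$ positive entries. In the same way, the term $N^2w$ in (ii) is the size of the output. The term $N^\omega$ is the cost of one dense diagonalization, and we prove no lower bound for it.

**Bit complexity.** When $m=n=N$, all spectra cost $\tilde O(N^3)$ bit operations whenever $\log\kappa\le N^{3-\omega}$. This includes every graph filtration in degree zero. For an arbitrary filtration, the bound is $\tilde O(N^{\omega+1})$.

The error is additive. However, $V^{a,b}$ contains the kernel of $B[{>}0,{\le}b]$, so every positive eigenvalue of $M^{a,b}$ is at least $\kappa^{-2}$ when $(0,b)$ is $\kappa$-regular. For polynomially bounded $\kappa$, relative accuracy therefore comes at the same cost.

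**Other operators.** Theorem 3.1 applies to any real matrix after scaling. It therefore covers weighted and cubical complexes, and any filtered chain complex given in an orthonormal basis adapted to the filtration. It also gives the eigenvalues of all leading principal submatrices of a real symmetric $N\times N$ matrix of norm at most one in $\tilde O(N^\omega)$ bit operations. To see this, shift and scale the matrix, write it approximately as $B^TB$, and request the pairs with $a=n$.

**Limits.** The algorithm needs the filtration in advance, and it does not return eigenvectors. We have not implemented it or optimized its logarithmic factors.

## 4 Conclusion

We have shown that all persistent Laplacian spectra of a filtration can be computed, with certified error, in $\tilde O(N^3)$ arithmetic operations. The spectral gaps at all pairs of scales together cost no more than one dense eigenvalue problem, up to logarithmic factors. The same holds for the complete spectra along a monotone sequence of one-simplex insertions.

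Two questions remain. The first is whether all spectra can be found in $\tilde O(N^3)$ bit operations when the boundary matrix is exponentially ill-conditioned. By Theorem 3.1, only the first stage would need to be improved. The second is whether the sparsity of boundary matrices allows all spectral gaps to be computed faster than dense matrix multiplication.
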